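# Exploring with Linear Heads on a Frozen Trunk Can Take Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy ensembles such as POETS explore by placing several linear readout heads on one language model and letting one head write each response. Whether they admit a regret guarantee was left open. We show that, with a frozen trunk, no polynomial worst-case guarantee is possible, even when the optimal KL-regularized policy is itself a head. We construct a two-token trunk of hidden dimension $d$ whose response length, weight norms and inverse regularization are polynomial in $d$. Rewards lie in $[0,1]$ and carry Gaussian noise, which may be exponentially small. On this trunk, every learner that generates from heads stays a constant below the optimal value for $2^{\Omega(\sqrt d)}$ evaluations. The learner may know the trunk, use unlimited computation, and choose any number of heads of any norm. This includes exact Thompson sampling under the instance's discrete prior. For every polynomial $k$, a similar trunk defeats learners that switch heads $k$ times per response, while $2k+5$ switches make it easy. We also give a positive result. If hidden states have norm at most $1$ and the optimal head is within $1/4$ of the reference head, Thompson sampling over heads has quasi-polynomial sample complexity under every such prior.

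## 1 Introduction

Sample-efficient optimization with language models depends on generating informative responses. A cheap way to diversify generation is to share a trunk among several output heads (Osband et al., 2016). POETS (Menet et al., 2026) trains such heads on bootstrapped data and treats them as approximate posterior samples. Its authors prove an $\mathcal O(\sqrt{T\gamma_T})$ regret bound for exact KL-regularized Thompson sampling under a Gaussian reward prior. They leave a guarantee for the ensemble open, and note that confining diversity to the last layer may degrade the posterior.

The natural plan is to bound the distance between the ensemble and the posterior, and then to add members or noise until that distance is small. We show that, for a frozen trunk, no such plan can give a polynomial worst-case bound. There are trunks on which a few responses reveal the optimal head, but no head generates an informative response with noticeable probability. Our contributions are the following.

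1. We construct a frozen trunk and $2^m$ realizable rewards, with all size parameters polynomial in $m$, on which **every learner that samples from heads needs more than $2^{m/4}$ evaluations** to reach a fixed constant accuracy. The bound is unconditional and holds for Gaussian noise as small as $2^{-m}$.
2. We extend it to learners that change heads within a response. For each $k\le 2^{m/2}$ there is a trunk on which $k$ switches still need more than $2^{m/4}$ evaluations, whereas $2k+5$ switches need $\tilde{\mathcal O}((k+1)^2m^3)$.
3. We prove a regret bound for Thompson sampling over autoregressive heads when hidden states have norm at most $1$ and fine-tuning moves the head by at most $1/4$. It holds for every such prior and needs no coverage assumption.

## 2 Preliminaries

**Setting.** There is one prompt, and a response $y$ consists of $H$ tokens. A frozen trunk maps each prefix $s$ to a hidden state $x(s)\in\mathbb R^d$. A head $W$ generates the next token from $\mathrm{softmax}(Wx(s))$. With two tokens $a\in\{\pm1\}$, a head reduces to a vector $w\in\mathbb R^d$:

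$$\pi_w(a\mid s)=\frac{\exp(a\langle w,x(s)\rangle)}{2\cosh\langle w,x(s)\rangle}.$$

Evaluating $y$ returns its reward $r(y)$ plus independent $\mathcal N(0,\eta^2)$ noise.

**Realizable rewards.** The objective is $J(\pi,r)=\mathbb E_{y\sim\pi}[r(y)]-\beta D_{KL}(\pi\Vert\pi_{ref})$, where $\pi_{ref}$ is a head. Its maximizer is $\pi^*\propto\pi_{ref}\,e^{r/\beta}$, and

$$J(\pi^*,r)-J(\pi,r)=\beta D_{KL}(\pi\Vert\pi^*).\tag{1}$$

Soft regret is the sum of this gap over the policies played. We call $r$ *realizable* if $\pi^*$ is a head. Equivalently, $r$ is the implicit reward of that head up to a constant (Rafailov et al., 2023).

**Definition 1 ($k$-switch learner).** A $k$-switch learner generates each response from the empty prefix. Before each token it selects a head, as an arbitrary randomized function of everything seen so far, and samples the token from that head. The head changes at most $k$ times per response. The learner knows the trunk and has unlimited computation.

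With a frozen trunk, the case $k=0$ contains:

- POETS, for any ensemble size, adapter rank, bootstrap and optimizer;
- GRPO, optimistic training objectives, and parameter noise;
- exact KL-regularized Thompson sampling over realizable rewards;
- temperature changes and linear combinations of the heads' logits.

Filtering responses before evaluation is also covered, provided every generated response is counted.

**Notation.** We identify $\mathbb R^d$ with the multilinear polynomials of degree at most two on $\{\pm1\}^m$, so $d=1+m(m+1)/2\le m^2$. A hidden state $x$ is such a polynomial, and $\|x\|_1$ is the $\ell_1$ norm of its coefficients. We write $w(x)=\langle w,x\rangle$ and $\|w\|=\|w\|_\infty$. Thus $|w(x)|\le\|w\|\|x\|_1$ and $|x(\sigma)|\le\|x\|_1$.

Each $\sigma\in\{\pm1\}^m$ defines a head $w^\sigma$ by $w^\sigma(x)=x(\sigma)$, with policy $\pi_\sigma$. A *quadrant* is a set $E=\{\sigma:\sigma_i=a,\ \sigma_j=b\}$ with $i<j$. Its indicator $1_E=(1+a\sigma_i)(1+b\sigma_j)/4$ has $\|1_E\|_1=1$. Finally, $x^\circ$ is $x$ without its constant term.

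## 3 Method

The optimal head will be $w^\sigma$ for an unknown $\sigma$, and $\pi_{ref}$ will be uniform. The reward of $y$ is then an affine function of $-\log\pi_\sigma(y)$. Write $a_\ell$ for the tokens of $y$ and $x_\ell$ for the hidden states that produced them. Since $\log(2\cosh z)\approx|z|$ for large $|z|$, the part of the reward that depends on $\sigma$ is essentially the *cost*

$$\kappa_\sigma(y)=\sum_{\ell=1}^H\big(|x_\ell(\sigma)|-a_\ell\,x_\ell(\sigma)\big).\tag{2}$$

We design the trunk so that this cost is the same for almost all $\sigma$, whichever head wrote $y$. The trunk records how the cost so far depends on $\sigma$ and prolongs the response until that dependence cancels. It cannot choose tokens, so it must find hidden states on which the current head will cooperate. All proofs are in Appendix A.

### 3.1 Steering an arbitrary head via quadrants and gates

We read $w(1_E)$ as a signed pseudo-probability of $E$. The first observation explains the use of degree two.

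**Proposition 1 (Heavy quadrants).** *Let $w\ne0$ and $w(1)\ge-\|w\|/12$. Then the quadrants $E$ with $w(1_E)\ge\|w\|/16$ have at most one common point.*

Such quadrants let the trunk add a polynomial of its choice to the cost at all but one $\sigma$.

**Proposition 2 (Gates).** *Let $E_1,\dots,E_n$ be quadrants with $n\le m-1$ and intersection $U$. Let $A>0$ and $\|g-A\|_1\le A/2$. Define the gates*

$$x_j=2A\Big(128m\,1_{E_j}+\sum_{i<j}(1-1_{E_i})\Big)-g,\qquad j=1,\dots,n.\tag{3}$$

*(a) For every $\sigma$, we have $|x_j(\sigma)|\ge A/2$ and $\sum_j(|x_j(\sigma)|-x_j(\sigma))=2g(\sigma)\mathbf 1\{\sigma\notin U\}$.*

*(b) We have $\|x_j\|_1\le260mA$, and the mean of $x_j$ over the cube is at least $60mA$.*

*(c) If $w(1_{E_j})\ge\|w\|/64$, then $w(x_j)\ge A\|w\|$.*

### 3.2 Cancelling information via a ledger

To *present* $x$ is to make it the next hidden state. The token generated there is the *answer*. A gate *fires* if its answer is $-1$. Set

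$$A=2^{13}m^6,\quad N=\frac A{2m},\quad K=(k+1)(m-1),\quad R=mK,\quad H=84000NR.$$

**Algorithm 1 (The trunk).** Start with the ledger polynomial $L=0$, and call $L^\circ$ the *debt*. Repeat the following cycle.

1. **Instalment.** If $\|L^\circ\|_1\le A/6$, set $P=L^\circ$. Otherwise, form $P$ by taking coefficients of $L^\circ$ in a fixed order, shortening the last one so that $\|P\|_1=A/6$. In both cases $\|L^\circ-P\|_1=\|L^\circ\|_1-\|P\|_1$.

2. **Offer.** Present $x=2m-P/(2N)$ repeatedly, until $N$ answers equal $-1$ or $20N$ answers have been given. Let $n_-$ be the number of answers $-1$, and add $2n_-x$ to $L$. If $n_-=N$, go to step 5.

3. **Probe.** For every quadrant $E$ and each of the $d$ monomials $\chi$, present both $x_\pm=256m^2\,1_E\pm8m^2\chi$, receiving answers $a_\pm$. Add to $L$ the polynomial
$$Q=\sum_{E,\chi}\big(16m^2+496m^2\,1_E-a_+x_+-a_-x_-\big).$$
Accept $E$ if all its $2d$ answers are $+1$. If the accepted quadrants have more than one common point, replace them by the quadrants containing $(1,\dots,1)$.

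4. **Gate.** Scan the accepted quadrants in lexicographic order of $(i,j,a,b)$. Keep each one that shrinks the running intersection, until at most one point remains. Present the gates (3) for the kept list, with
$$g=A-\tfrac12\big((1-n_-/N)P+Q\big).$$
Add $2g+2\sum_{j\text{ fired}}x_j$ to $L$.

5. **Stop.** If at least $K$ gates have fired in total, stop. Otherwise, if at least $R$ cycles are complete and $L^\circ=0$, stop and call the response *settled*.

After stopping, present $x=0$ until the response has $H$ tokens. Let $z(y)$ be the number of these padding tokens.

**Proposition 3 (The ledger tracks the cost).** *Let $m\ge3$. For every response $y$, with final ledger $L$:*

*(a) The trunk stops within $4000R$ cycles and $H$ tokens, and every hidden state has $\|x\|_1\le260mA$.*

*(b) We have $\kappa_\sigma(y)\le L(\sigma)$, with equality outside a set $X(y)$ of at most $4000R$ points.*

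*(c) We have $0\le\kappa_\sigma(y)\le28000AR$, and the mean of $\kappa_\sigma(y)$ over $\sigma$ is at least $AR/2$.*

*(d) We have $0\le-\log\pi_\sigma(y)-\kappa_\sigma(y)-z(y)\log2\le He^{-2m}$.*

**Proposition 4 (Heads settle).** *Whatever the past, the next response of a $k$-switch learner is settled with probability at least $1-2He^{-2m}$.*

> **Takeaway 1.** A head that accepts the offers cancels the debt directly. A head that refuses them is decisive enough to be probed, and then cancels the debt by passing the gates.

## 4 Theory

Take $\pi_{ref}$ to be the zero head, which is uniform, and define

$$\beta=\frac1{30000AR},\qquad r_\sigma(y)=1+\beta\log\pi_\sigma(y).$$

**Theorem 1.** *There are absolute constants $c,C,m_0>0$ such that the following holds for all integers $m\ge m_0$ and $0\le k\le2^{m/2}$. The instance above satisfies*

$$d\le m^2,\qquad H\le C(k+1)m^7,\qquad\|x(s)\|_2\le Cm^7,\qquad1/\beta\le C(k+1)m^8.$$

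*Each $r_\sigma$ takes values in $[0,1]$, and its optimal policy is the head $w^\sigma$, with $\|w^\sigma\|_2\le m$. Let $\sigma$ be uniform on $\{\pm1\}^m$ and let $\eta\in[2^{-m},1]$.*

*(i) Suppose a $k$-switch learner generates $T\le2^{m/4}$ responses. Every policy $\hat\pi$ that it computes, whether or not a head, satisfies*

$$\mathbb E\big[J(\pi_\sigma,r_\sigma)-J(\hat\pi,r_\sigma)\big]\ge c.$$

*Hence its Bayesian soft regret is at least $cT$. With probability at least $0.99$, its best-seen true reward is at most $\max_yr_\sigma(y)-c$.*

*(ii) For every $\delta\in(0,1)$, some $(2k+5)$-switch learner identifies $\sigma$ with probability at least $1-\delta$ from $C(k+1)^2m^3\log(m/\delta)$ responses.*

At $k=0$, every method listed after Definition 1 has linear regret for $2^{\Omega(\sqrt d)}$ rounds. This does not contradict the bound of Menet et al. (2026), because the prior on $r_\sigma$ is not Gaussian.

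The number of switches can be almost linear in the response length. Fix $\alpha\in(0,1)$ and take $k=\lceil(2Cm^7)^{(1-\alpha)/\alpha}\rceil$. For large $m$ this gives $k\ge H^{1-\alpha}$ and a lower bound of $2^{\Omega(H^{\alpha/7})}$.

> **Takeaway 2.** In the worst case, a better posterior cannot repair a readout ensemble on a frozen trunk. The way responses are generated has to change.

The construction uses large logits. When fine-tuning changes each logit only slightly, sampling from posterior heads does explore.

**Theorem 2.** *Consider any finite vocabulary and any trunk with $\|x(s)\|_2\le1$, and let $q$ be the number of entries of a head. Take any prior over realizable rewards in $[0,1]$ whose optimal head satisfies $\|W^*-W_{ref}\|_F\le1/4$. Let $\eta\in(0,1]$. For every integer $p\ge1$, exact KL-regularized Thompson sampling has Bayesian soft regret at most*

$$\sqrt{5(q+1)^p\,T\,\Gamma_T}+2^{-p}\beta HT,\qquad\Gamma_T=(q+1)\log\Big(1+\frac{(1+2\beta H)\sqrt T}\eta\Big)+\frac12.$$

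Choosing $p=\max\{1,\lceil\log_2(2\beta H/\varepsilon)\rceil\}$ gives average regret $\varepsilon$ after $\tilde{\mathcal O}((q+1)^{p+1}/\varepsilon^2)$ rounds. This is quasi-polynomial in general. It is polynomial in $q$ when $\varepsilon$ and $\beta H$ are constants, although $\pi^*/\pi_{ref}$ may then be exponential in $H$.

## 5 Related work

### 5.1 Exploration for language model post-training

Xie et al. (2024) show that passive online DPO can need exponentially many samples, and repair it with an optimistic training objective.

The closest work is Foster et al. (2025). For policies that are log-linear in features of the *whole response*, they show that training-time interventions producing proper policies face a computational barrier. Such policies remain sample-efficient in their model. They also give a polynomial-sample method for token-level models that resets to chosen prefixes.

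Theorem 1 shows that, for token-level readouts, sampling from the policy class faces a *statistical* barrier. It needs no complexity assumption and allows heads of any norm.

### 5.2 Ensemble sampling and Thompson sampling

For linear bandits, ensemble sampling (Lu and Van Roy, 2017) succeeds with $\mathcal O(d\log T)$ members and can fail with $d/2$ (Janz et al., 2026). That failure is cured by more members, whereas the one in Theorem 1 is not.

It is well known that Thompson sampling can overlook informative actions that are never optimal (Russo and Van Roy, 2018). Here we must keep such actions out of reach of a whole vector space of policies, while preserving realizability.

Theorem 2 uses the information-ratio argument of Russo and Van Roy (2016) and the regret identity of Menet et al. (2026). Its split into a finite-dimensional part and a small Hilbert-space tail is familiar from kernel bandits (Vakili et al., 2021).

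### 5.3 Lower bounds under linear realizability

Encoding a hidden sign vector through low-degree polynomial features appears in lower bounds for linear value functions (Weisz et al., 2022; Kane et al., 2022). Reading a linear functional as a pseudo-distribution comes from relaxation hierarchies (Sherali and Adams, 1990). To our knowledge, the gates and the ledger are new.

## 6 Conclusion

A linear readout can represent the optimal policy and still be unable to generate the data needed to find it. On the trunks constructed here, this holds for every training rule and ensemble size, and it survives many head switches. A polynomial guarantee for frozen-trunk ensembles therefore needs an assumption beyond realizability and polynomial bounds on the parameters. Theorem 2 shows that a small change to the head is enough for a quasi-polynomial one.

**Limitations & Future Work:** The trunk is adversarial and the constants are very large, so Theorem 1 does not conflict with the empirical gains of POETS. It covers frozen trunks, as in that paper's molecular design experiments, but not learners that train the trunk. The cancellation leaves an exponentially small error, which is why some noise is required. It also relies on a discrete prior. We do not settle Gaussian priors on the head, the logit scales between Theorems 1 and 2, or whether Theorem 2 can be made polynomial.

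## A Proofs

### A.1 Proof sketches

*Theorem 1.* A cycle written by one head pays its instalment and, with overwhelming probability, fires no gate. Each switch spoils at most one cycle, so a $k$-switch response settles. Its reward then rules out only a few values of $\sigma$. With more switches, a learner can fire $K$ gates, end the response early, and read off the value of a single gate.

*Theorem 2.* The token-level log-partition functions have rapidly converging power series. Their low-degree part gives a finite information ratio. Their tail contributes only an additive error, which does not grow with the dimension.

### A.2 Formal proofs

**Proof of Proposition 1.** Scale so that $\|w\|=1$. Write $u=w(1)\ge-1/12$, $u_i=w(\sigma_i)$ and $u_{ij}=w(\sigma_i\sigma_j)$.

Suppose $u+|u_i|\ge1/4$ for some $i$, and choose $a$ with $au_i=|u_i|$. The indicator of $\{\sigma_i=a\}$ has $w$-value at least $1/8$. For each $j\ne i$, this set splits into two quadrants, one of which has value at least $1/16$. These $m-1$ quadrants have exactly one common point.

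Otherwise $|u|<1/4$ and $|u_i|<1/3$ for all $i$. Hence $|u_{ij}|=1$ for some pair. The two quadrants on that pair with $ab=u_{ij}$ are disjoint, and each has value

$$\tfrac14(u+au_i+bu_j+1)\ge\tfrac14\big(1-\tfrac1{12}-\tfrac23\big)=\tfrac1{16}.\qquad\square$$

**Proof of Proposition 2.** We have $A/2\le g(\sigma)\le3A/2$ and $\|g\|_1\le3A/2$. The sets $F_j=(E_1\cap\dots\cap E_{j-1})\setminus E_j$ partition the complement of $U$. The bracket in (3) is $0$ on $F_j$ and at least $1$ elsewhere. Thus $x_j=-g$ on $F_j$ and $x_j\ge A/2$ elsewhere, which gives (a).

Since $\|1-1_E\|_1\le2$, we get $\|x_j\|_1\le2A(128m+2(m-2))+3A/2\le260mA$. A quadrant has mean $1/4$, so $x_j$ has mean at least $64mA-3A/2$. This gives (b). For (c),

$$w(x_j)\ge2A\big(2m-2(m-2)\big)\|w\|-\tfrac32A\|w\|\ge A\|w\|.\qquad\square$$

**Proof of Proposition 3.** We first check that Proposition 2 applies in step 4. There are at most $2m^4$ pairs $(E,\chi)$, and each contributes at most $(512+2\cdot264)m^2$ to $\|Q\|_1$. So $\|Q\|_1\le2080m^6\le A/2$, and $\|g-A\|_1\le A/3$. The first kept quadrant leaves $2^{m-2}$ points and each later one at least halves the intersection. Hence at most $m-1$ are kept.

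(a) Adding the ledger updates shows that every cycle changes $L$ by

$$\text{constant}-P+2\sum_{j\text{ fired}}x_j.$$

Subtracting $P$ either lowers the norm of the debt by $A/6$ or clears the debt. Each fired gate raises that norm by at most $520mA$, and fewer than $K$ gates fire before the last cycle. So at most $3120mK$ cycles pay a full instalment. At most $K$ cycles pay a smaller nonzero one, because a cleared debt reappears only when a gate fires.

Every cycle after the first $R$ starts in debt. The number of cycles is therefore at most $R+3120R+K\le4000R$. A cycle has at most $20N+4m^4+m\le21N$ tokens, which gives the length bound. The norm bound is Proposition 2(b) for gates and is immediate for the other states.

(b) An offer has $\|x-2m\|_1\le m/6$, so $x(\sigma)>0$. Its cost is $0$ for answer $+1$ and $2x(\sigma)$ for answer $-1$, as recorded.

A probe pair has $|x_+(\sigma)|+|x_-(\sigma)|=16m^2+496m^2\,1_E(\sigma)$. So the probes cost exactly $Q(\sigma)$.

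By Proposition 2(a), the gates cost

$$2g(\sigma)\mathbf 1\{\sigma\notin U\}+2\sum_{j\text{ fired}}x_j(\sigma).\tag{4}$$

This equals the recorded amount outside $U$ and is smaller on $U$. Let $X(y)$ be the union of the sets $U$ over all cycles. Each has at most one point.

(c) Every term in (2) is nonnegative. In one cycle, the offers cost at most $3A$, the probes at most $A/2$, and the first term of (4) at most $3A$. At most $2K$ gates fire in total. Hence

$$\kappa_\sigma(y)\le6.5A\cdot4000R+2K\cdot520mA\le28000AR.$$

A cycle with $n_-=N$ costs at least $A$. In any other cycle, the mean of (4) is at least $A/2$, plus $120mA$ per fired gate. Every response completes at least $R$ cycles or fires at least $K$ gates. Either way its mean cost is at least $AR/2$.

(d) Every state before the padding has $|x(\sigma)|\ge m$. The claim follows from $\log(2\cosh z)=|z|+\log(1+e^{-2|z|})$. $\square$

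**Proof of Proposition 4.** Consider two bad events.

*First event:* some token drawn from a head with $|w(x)|\ge m$ has sign opposite to $w(x)$. Each token has conditional probability at most $e^{-2m}$ of this, so the total probability is at most $He^{-2m}$.

*Second event:* some offer stage is written entirely by one head with $w(x)<1$ and ends with $n_-<N$. Such a head answers $-1$ with probability above $1/(1+e^2)>0.1$. Couple the stage with $20N$ independent draws from the head that starts it. By Chernoff's bound, the event has conditional probability at most

$$\Pr[\mathrm{Bin}(20N,0.1)<N]\le e^{-N/4}\le e^{-2m}$$

in each cycle. There are at most $H$ cycles.

Assume neither event occurs, and take a cycle written by a single head $w$. If it reaches step 3, then its offer satisfies

$$1\le w(x)\le2m\,w(1)+\tfrac m6\|w\|.$$

Hence $w(1)\ge-\|w\|/12$ and $\|w\|\ge1/(4m)$. The probes then behave as follows.

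- If $w(1_E)\ge\|w\|/16$, every probe of $E$ has $w(x)\ge8m^2\|w\|\ge m$, so $E$ is accepted.
- If $w(1_E)<\|w\|/64$, some probe of $E$ has $w(x)\le-4m^2\|w\|\le-m$, so $E$ is rejected.

By Proposition 1, the accepted quadrants have at most one common point, so they are not replaced. By Proposition 2(c), every gate has $w(x_j)\ge A/(4m)\ge m$, and none fires.

A cycle with a fired gate must therefore contain a switch. At most $k(m-1)<K$ gates fire in total. The trunk stops by Proposition 3(a), so the response is settled. $\square$

**Proof of Theorem 1.** The size bounds follow from the definitions and Proposition 3(a). Take $m_0$ large enough that $H=42000AR/m\le AR/4$. Proposition 3(c,d) gives $-\log\pi_\sigma(y)\le30000AR$, so $r_\sigma\in[0,1]$. Since $\pi_{ref}$ is uniform, the optimal policy is $\pi_\sigma$.

*Part (i).* Let $\bar L(y)$ be the constant term of the final ledger, and put

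$$\bar r(y)=1-\beta\big(\bar L(y)+z(y)\log2\big).$$

This function does not depend on $\sigma$. If $y$ is settled and $\sigma\notin X(y)$, then Proposition 3(b,d) gives

$$|r_\sigma(y)-\bar r(y)|\le\beta He^{-2m}\le e^{-2m}.$$

Consider a reference run in which the learner observes $\bar r(y)$ plus noise. This run is independent of $\sigma$. Couple it with the true run, using the same internal randomness and a maximal coupling of each observation. Declare failure at the first response that is unsettled, has $\sigma\in X(y)$, or receives different observations in the two runs.

Gaussians of variance $\eta^2$ whose means differ by $\Delta$ have total variation distance at most $\Delta/\eta$. Propositions 3(b) and 4 therefore bound the failure probability by

$$\delta_m=T\big(2He^{-2m}+4000R\,2^{-m}+e^{-2m}/\eta\big).$$

This tends to zero uniformly over $T\le2^{m/4}$, $k\le2^{m/2}$ and $\eta\ge2^{-m}$.

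Any policy has entropy at most $H\log2$. By (1) and Proposition 3(d), the gap of $\hat\pi$ lies in $[0,1]$ and is at least

$$\beta\big(\mathbb E_{y\sim\hat\pi}[\kappa_\sigma(y)]-H\log2\big).$$

In the reference run, $\hat\pi$ is independent of $\sigma$. By Proposition 3(c), its expected gap is at least $\beta AR/4=1/120000$. In the true run the expected gap is smaller by at most $\delta_m$. So $c=10^{-6}$ works for large $m_0$. Applying this to the policy of each round gives the regret bound.

If the coupling does not fail, every generated response has $\kappa_\sigma(y)=\bar L(y)$. By Proposition 3(b,c), $\bar L(y)\ge AR/2$, so its reward is at most $1-\beta AR/2$. The most likely response under $\pi_\sigma$ has reward at least $1-\beta H\log2\ge1-\beta AR/4$. This proves the claim about the best-seen reward.

*Part (ii).* Fix $\tau\in\{\pm1\}^m$. Before the padding, a large positive multiple of $w^\tau$ answers with the sign of $x(\tau)$, with probability as close to one as desired. It refuses all offers and accepts exactly the quadrants containing $\tau$. The kept list is then

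$$E_j=\{\sigma:\sigma_1=\tau_1,\ \sigma_{j+1}=\tau_{j+1}\},\qquad j=1,\dots,m-1.$$

This head passes every gate, and its negative fires every gate.

Use the negative head only to fire gates. Fire all gates but the first in cycle $1$, and all gates in cycles $2,\dots,k+1$. This makes $K-1$ fired gates in fewer than $R$ cycles, so the trunk continues. In cycle $k+2$, either fire all gates, giving a response $y$, or fire all but gate $j$, giving $y'$. Each response uses at most $2(k+1)+3$ switches.

Both responses stop after this cycle and have identical hidden states. Hence

$$r_\sigma(y')-r_\sigma(y)=2\beta x_j(\sigma).$$

By (3), $x_j(\sigma)\ge254mA$ if $\sigma\in E_j$, and $x_j(\sigma)\le2mA$ otherwise. The reward differences in the two cases are separated by at least $500\beta mA=1/(60K)$.

Averaging $\mathcal O(K^2\log(m/\delta))$ evaluations therefore decides whether $\sigma\in E_j$, with error probability at most $\delta/(8m)$. Varying $\tau$ and $j$ tests all $4(m-1)$ quadrants that involve coordinate $1$, and these determine $\sigma$. Scale the heads so that all responses are generated as planned with probability at least $1-\delta/2$. $\square$

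**Proof of Theorem 2.** Write $\theta=W-W_{ref}\in\mathbb R^q$ and let $\pi_\theta$ be the corresponding policy. A realizable reward has the form

$$r_\omega(y)=\beta\log\frac{\pi_\theta(y)}{\pi_{ref}(y)}+b,\qquad\omega=(\theta,b).$$

Here $b=\beta\log\mathbb E_{\pi_{ref}}e^{r_\omega/\beta}\in[0,1]$.

Condition on the history before round $t$, and let $\nu$ be the posterior. The true $\omega$ and the sampled $\omega'$ are independent draws from $\nu$, and $y\sim\pi_{\theta'}$. Their optimal values have the same law. Substituting one for the other and cancelling the KL terms, the expected regret of the round is

$$\mathbb E[r_{\omega'}(y)-r_\omega(y)]=\mathbb E[f_y(\omega')],\qquad f_y(\omega)=r_\omega(y)-\textstyle\int r_{\tilde\omega}(y)\,d\nu(\tilde\omega).$$

Let $\mathcal V\subset L^2(\nu)$ be spanned by $b$ and the polynomials of degree at most $p$ in $\theta$. Its dimension $D$ is at most $2(q+1)^p$. Let $e_1,\dots,e_D$ be an orthonormal basis and $\Pi$ the orthogonal projection onto $\mathcal V$. With $u$ and $v$ from Lemma 1,

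$$f_y(\omega')=\sum_{i=1}^D\langle f_y,e_i\rangle_\nu\,e_i(\omega')+\big\langle u(y),(v-\Pi v)(\omega')\big\rangle,$$

where $\Pi$ acts on $v$ coordinatewise.

Put $V_t=\mathbb E_y[\mathrm{Var}_{\omega\sim\nu}\,r_\omega(y)]$. By the Cauchy–Schwarz and Bessel inequalities, the first term has expectation at most $\sqrt{DV_t}$. Since $\mathrm{Id}-\Pi$ is a contraction, the second has expectation at most $\sup\|u\|\sup\|v\|\le2^{-p}\beta H$.

Summing over rounds bounds the regret by $\sqrt{DT\sum_t\mathbb E V_t}+2^{-p}\beta HT$. Lemma 2 completes the proof. $\square$

### A.3 Lemmas

**Lemma 1.** *In the setting of Theorem 2, $r_\omega(y)-b$ is a polynomial of degree at most $p$ in $\theta$ plus an inner product $\langle u(y),v(\theta)\rangle$ in a Hilbert space. Moreover, $\|u(y)\|\le2^{-p/2}\beta H$ and $\|v(\theta)\|\le2^{-p/2}$.*

*Proof.* Token $a$ has logit shift $\langle\theta,\phi(s,a)\rangle$, where $\phi(s,a)$ places $x(s)$ in row $a$. Thus $\|\phi\|_2\le1$. The log-ratio of a response is $\sum_\ell(\langle\theta,\phi(s_\ell,a_\ell)\rangle-\psi_{s_\ell}(\theta))$, where

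$$\psi_s(\theta)=\log\Big(1+\sum_{j\ge1}\frac1{j!}\big\langle\mathbb E_{a\sim\pi_{ref}(\cdot\mid s)}[\phi(s,a)^{\otimes j}],\theta^{\otimes j}\big\rangle\Big).$$

Expand the logarithm and use that Euclidean tensor norms multiply. This gives $\psi_s(\theta)=\sum_{j\ge1}\langle B_j(s),\theta^{\otimes j}\rangle$ with $\|B_j(s)\|\le c_j$, where the positive numbers $c_j$ are defined by

$$\sum_jc_jt^j=\sum_{n\ge1}\frac{(e^t-1)^n}n=-\log(2-e^t).$$

At $t=1/2$ this sum is below $2$. Hence the expansion converges absolutely, and $\sum_{j>p}c_j4^{-j}\le2^{-p}$. The claim follows with

$$u(y)=\Big(-\beta\,(c_j4^j)^{-1/2}\sum_\ell B_j(s_\ell)\Big)_{j>p},\qquad v(\theta)=\Big((c_j4^j)^{1/2}\,\theta^{\otimes j}\Big)_{j>p}.\qquad\square$$

**Lemma 2.** *In the setting of Theorem 2, $\sum_{t=1}^T\mathbb EV_t\le\frac52\Gamma_T$.*

*Proof.* Given the history and $y$, the centered observation is subgaussian with variance proxy $\eta^2+1/4\le5/4$. By the Donsker–Varadhan inequality, the KL divergence from its law given $\omega$ to its marginal law is at least $\frac25f_y(\omega)^2$. The response $y$ is independent of $\omega$ given the history. The chain rule therefore gives

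$$\sum_t\mathbb EV_t\le\tfrac52I(\omega;\mathcal H_T),$$

where $\mathcal H_T$ lists all responses and observations.

The reward is $2\beta H$-Lipschitz in $\theta$ and $1$-Lipschitz in $b$. So there is a net of at most

$$\big(1+2\beta H\sqrt T/\eta\big)^q\big(1+\sqrt T/\eta\big)$$

parameters that approximates every $r_\omega$ uniformly within $\eta/\sqrt T$. The laws of $\mathcal H_T$ under $\omega$ and under its net point have KL divergence at most $1/2$.

Mutual information is at most the expected KL divergence to any fixed law. Taking that law to be the uniform mixture over the net gives $I(\omega;\mathcal H_T)\le\log|\text{net}|+1/2\le\Gamma_T$. $\square$
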